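# The patient limit of stochastic Stackelberg games with private Markov types and fixed transition supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite stochastic Stackelberg game with one leader and any number of followers. Each player privately observes her own controlled Markov type. The types move independently given the public actions, and rewards depend arbitrarily on all types and actions. We assume that actions may change the transition probabilities but not which transitions are possible. The chains need not be irreducible, so private information may last forever.

We prove that the leader's optimal payoff against followers in ε-equilibrium converges as the players become patient, with the same limit for long horizons and for discounting. So does the whole set of ε-Nash payoffs. This holds for all but countably many ε > 0, and for every ε > 0 if the initial types are recurrent. The limit is characterized, to any accuracy, by a backward recursion that does not involve the horizon and in which signaling and control occur in separate steps. With one follower and almost every follower reward, the exact optimistic and pessimistic Stackelberg values converge to a common limit.

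## I. Introduction

In a Stackelberg game a leader commits to a strategy and the followers respond. In security, regulation and information design the same parties meet many times, and each knows something that the others do not. Vasal [1] modeled this by giving every player a private controlled Markov type, and asked how such a game can be decomposed across time. The recursion in [1] selects belief-based strategies one period at a time. A commitment that is optimal ex ante generally also uses promises and threats that are not functions of beliefs. For such commitments a basic question remains: does the leader's optimal payoff settle down as the horizon grows, and what determines its limit?

Much is known for two-player zero-sum games. The value converges when types are constant [2], [3], and when they are independent uncontrolled Markov chains [4], [5]. A limit also exists when transition probabilities vanish with the length of a period [6].

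General-sum results have mostly treated two extremes. For constant types, Hart [7] characterized undiscounted equilibria with one informed player. Pęski [8] characterized patient equilibria when players know their own payoffs, under an interiority condition. At the other extreme, [9]–[11] assume irreducible chains. Work on commitment includes states that are public or revealed in hindsight [12], [13], and a constant state known only to the leader [14]. Some restriction is unavoidable, since values and equilibrium payoffs can oscillate when a hidden state is freely controlled [15], [16].

In this paper we treat any number of players, arbitrary interdependent rewards, and types with both permanent and changing components. Every chain may be controlled by all players, provided that the supports of its transitions do not depend on the actions. No mediator, transfers or public randomization device is assumed. We prove three results under this support assumption.

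1. The Stackelberg value with tolerance ε, and the set of ε-Nash payoffs, have a patient limit for all but countably many ε > 0. There are no exceptions if the initial types are recurrent.
2. A backward recursion on blocks of $m$ periods gives the limit set of payoffs and best-response values, up to an error $O(1/m)$. Its state records beliefs and promises only about the permanent part of each type.
3. With one follower, the tolerance can be removed for almost every follower reward.

To our knowledge, the first result is the first general-sum extension of the convergence theorem of Gensbittel and Renault [5]. Because it concerns approximate equilibria, it does not replace the exact results of [8]–[11] in their settings.

The difficulty is that an action both earns a reward and sends a signal. If these roles can be given to different periods, a strategy for one horizon can be stretched to any much longer horizon. With constant types one could announce an action and then repeat it. With moving types this fails, because actions must keep tracking the current type. If announcements are instead detached from play, a deviator can manipulate them for free, whereas in the original game this cost him reward.

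Our main step, Lemma 5, replaces that cost by a bounded price on public histories, with a bound that does not depend on the continuation game. As there is no money, the price is entered in an account. A player whose account drifts loses control of her announcements until it returns.

We also use several known ideas: continuation promises [17], [18], the common agent [19], nonrevealing play relative to recurrent classes [4], [5], relative entropy bounds on learning [20], approachability [21], and budgets in place of transfers [22]. Alternating communication with nonrevealing play is in the spirit of [7], [8].

Section II gives the model and Section III the preliminaries. Section IV presents the recursion and the main theorem. Section V treats one follower, Section VI an example, and Section VII concludes. The longer proofs are in the appendices.

### A. Notation

Superscripts index players, subscripts index time, and $-j$ denotes the players other than $j$. We write $\mathcal P(S)$ for the probability laws on $S$, $\nu[f]$ for the mean of $f$ under $\nu$, and $\mathrm{TV}$ for total variation distance. Vector inequalities hold coordinatewise. The Euclidean norm is $|\cdot|$, and $d$ is the Hausdorff distance for the maximum norm.

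## II. Model

The players are $I=\{0,1,\dots,M\}$, and player 0 is the leader. Player $i$ has a finite type set $X^i$ and a finite action set $A^i$. At least two players have more than one action. The initial types are independent, and

$$P(x_{t+1}\mid x_{1:t},a_{1:t})=\prod_{i\in I}Q^i(x^i_{t+1}\mid x^i_t,a_t).$$

This is the form of the kernel used in [1, Claim 1]. At time $t$ the players act simultaneously, and player $i$ knows $x^i_{1:t}$ and $a_{1:t-1}$. She receives an unobserved reward $R^i(x_t,a_t)\in[0,1]$. Players may randomize privately and remember their draws. By Kuhn's theorem this is equivalent to using behavior strategies.

**Assumption 1.** For every $i$ and $x^i$, the support of $Q^i(\cdot\mid x^i,a)$ does not depend on $a$.

This holds for constant types, for all uncontrolled chains, and for all controlled kernels with full support.

An *evaluation* is a nonincreasing sequence $\theta_t\ge0$ with sum one. Examples are $\theta_t=1/T$ for $t\le T$, and $\theta_t=(1-\delta)\delta^{t-1}$. The *patient limit* is $\theta_1\to0$. For a profile $\sigma$, the payoff and the best-response value of player $i$ are

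$$U^i_\theta(\sigma)=\mathbb E^\sigma\sum_t\theta_tR^i(x_t,a_t),\qquad B^i_\theta(\sigma)=\max_{\tilde\sigma^i}U^i_\theta(\tilde\sigma^i,\sigma^{-i}).$$

## III. Preliminaries

### A. Solution concept

For a set $J\subseteq I$ of players who cannot commit, let

$$\mathcal E^J_\theta(\varepsilon)=\{U_\theta(\sigma):B^j_\theta(\sigma)\le U^j_\theta(\sigma)+\varepsilon\text{ for all }j\in J\}.$$

For $J=I$ these are the ex ante ε-Nash payoffs. For $J=\{1,\dots,M\}$, the supremum of $u^0$ over this set is the *Stackelberg value with tolerance* ε, denoted $V_\theta(\varepsilon)$. All these objects are determined by

$$\mathcal L_\theta=\{(u,b):u=U_\theta(\sigma),\ b\ge B_\theta(\sigma)\text{ for some }\sigma\}.$$

### B. Common agent approach

The following form of [1, Claim 1] applies to our game and to the block games defined below.

**Lemma 1.** Given the public history, the players' private histories are independent. The conditional law of player $i$'s private history does not depend on the other players' strategies.

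*Proof.* The probability of a play is a product of initial, transition and action probabilities. Each factor involves the public history and the private history of one player. Group the factors by player. ∎

A deviator therefore holds the same beliefs about the others as a common agent who sees only the actions.

### C. Cells and blocks

By Assumption 1, the possible transitions of player $i$ form a fixed directed graph. Its states are transient or recurrent, and each recurrent class splits into cyclic subclasses. We call these subclasses *cells* and denote their set by $K^i$. Choose a representative of each cell, and assign the transient types to an arbitrary cell. Throughout, $m$ is a common multiple of the periods of all recurrent classes. A recurrent type thus returns to its cell every $m$ periods.

A *block* consists of $m$ periods started from the representatives of cells $(k^i)$. Its public outcome is $y\in A^m$, and $g^i$ denotes player $i$'s average reward in it. A *block strategy* is a strategy for these $m$ periods.

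A *plan* for player $i$ specifies a law $\beta^i(\cdot\mid y_{<t})$ on $A^i$ after each partial public outcome. By Lemma 1, a block strategy used in a given cell has a plan, namely the conditional law of the next action given $y_{<t}$. The law of $y$ is generated by independent draws from the players' plans. Every plan is available in every cell, since a player can ignore her type.

In the *block game* $\Gamma(p,\omega)$, the cells are drawn once, privately and independently, with laws $p=(p^i)$. Then $N$ blocks are played, with every type reset to its cell's representative at the start of each block. Block $r$ has weight $\omega_r>0$. We write $U(\sigma)$ for the expected weighted sum of block rewards, and $B^j(\sigma;k)$ for the best-response value of player $j$ in cell $k$.

The game $H(\omega)$ begins with an *opening*, consisting of $m$ periods of the original game without rewards. Each player then observes $x^i_{m+1}$, and the block game is played with the cells of these types. Define $\mathcal H_\omega$ from $H(\omega)$ as $\mathcal L_\theta$ was defined from the original game.

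**Lemma 2.** There is a constant $C_0$, depending only on the kernels, with the following property. If $(m+1)\theta_1\le1/2$, there are weights $\omega$ with sum one and $\max_r\omega_r\le2m\theta_1$ such that

$$d(\mathcal L_\theta,\mathcal H_\omega)\le C_0/m+5m\theta_1.$$

If the initial types are almost surely recurrent, the opening may be omitted.

*Proof.* See Appendix A. ∎

## IV. Sequential decomposition and the patient limit

### A. Backward recursion

Fix $m$. We construct sets $\mathcal C_n(\tau,p)$, where $\tau\in[0,1]$ is the remaining weight and $p$ is the common belief on cells. Their elements are pairs $(u,w)$. Here $u\in\mathbb R^I$ is a payoff vector, and $w^j\in\mathbb R^{K^j}$ bounds what each cell of player $j$ can obtain by deviating.

A family $\bar s=(\bar s^i(k))$ of block strategies is *nonrevealing* if all cells of player $i$ share one plan $\alpha^i$. Such strategies may depend on the current types, but they disclose nothing about the cells. Given $\bar s$ and $p$, we use the following notation.

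- $\bar g$ is the expected reward vector, and $\nu_\alpha$ is the law of $y$.
- $\mathcal N^j$ is the set of laws of $y$ that player $j$ can produce against $\bar s^{-j}$.
- $c^j(\nu)(k)$ is the largest expected reward of cell $k$ of player $j$ among block strategies that produce $\nu\in\mathcal N^j$.

The pairs of a law and an expected reward available to a cell form a polytope. Hence $\mathcal N^j$ is a polytope, and $c^j(\cdot)(k)$ is concave and continuous on it.

**1. Initialize.** Let $\mathcal C_0(0,p)=\{(0,w):w\ge0\}$, and let $\mathcal C_0(\tau,p)=\emptyset$ for $\tau>0$.

**2. Iterate.** The set $\mathcal C_{n+1}(\tau,p)$ consists of $\mathcal C_n(\tau,p)$ and all pairs produced by one of the following steps.

*Signaling step.* Choose prescriptions $\gamma^i:K^i\to\mathcal P(A^i)$. Let $\hat\gamma^i=\sum_kp^i(k)\gamma^i(\cdot\mid k)$, and let $p(a)$ be the product of the Bayes posteriors. A posterior after an action of probability zero is arbitrary. Choose $(u(a),w(a))\in\mathcal C_n(\tau,p(a))$ for every $a$, and require

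$$u=\sum_a\hat\gamma(a)u(a),\qquad w^j\ge\sum_{a^{-j}}\hat\gamma^{-j}(a^{-j})\,w^j(a)\quad\text{for all }j,\ a^j.\tag{1}$$

*Control step.* Choose a nonrevealing $\bar s$, a duration $\mu\in(0,\tau]$ and $(u',w')\in\mathcal C_n(\tau-\mu,p)$. Require

$$u=\mu\bar g+u',\qquad w^j\ge\mu c^j(\nu_\alpha)+w'^j\quad\text{for all }j,\tag{2}$$

$$w^j-\mu c^j(\nu)\in\mathrm{proj}_{w^j}\,\mathcal C_n(\tau-\mu,p)\quad\text{for all }j,\ \nu\in\mathcal N^j.\tag{3}$$

Condition (2) covers statistically undetectable deviations. Condition (3) provides a punishment for the others. Put $\mathcal C=\bigcup_n\mathcal C_n$. Increasing $w$ preserves membership in all these sets.

**3. Add the opening.** Choose completely mixed strategies $\sigma$ for the opening. After its public outcome $y$, let $p(y)$ be the belief on the cells, and choose $(u(y),w(y))\in\mathcal C(1,p(y))$. Let $\mathcal L^{(m)}$ be the closure of the set of resulting pairs

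$$u=\mathbb E^\sigma u(y),\qquad b^j\ge\max_{\tilde\sigma^j}\mathbb E^{\tilde\sigma^j,\sigma^{-j}}w^j(y)(k^j).\tag{4}$$

If the opening is omitted, use instead the pairs $(u,b)$ with $(u,w)\in\mathcal C(1,p)$ and $b^j\ge p^j\cdot w^j$, where $p$ is the law of the initial cells.

### B. Main result

**Theorem 1.** Let Assumption 1 hold.

(a) As $\theta_1\to0$, $\mathcal L_\theta$ converges in Hausdorff distance to a closed set $\mathcal L$. Moreover $d(\mathcal L,\mathcal L^{(m)})\le C_0/m$.

(b) For every $J$ and all but countably many $\varepsilon>0$, the set $\mathcal E^J_\theta(\varepsilon)$ converges to

$$\mathcal E^J(\varepsilon)=\{u:(u,b)\in\mathcal L\text{ for some }b\text{ with }b^j\le u^j+\varepsilon\text{ for all }j\in J\}.$$

In particular $V_\theta(\varepsilon)$ converges for these ε. As $\varepsilon\downarrow0$ its limit decreases to $V^*=\max\{u^0:u\in\mathcal E^{\{1,\dots,M\}}(0)\}$.

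(c) If the initial types are almost surely recurrent, then the opening may be omitted, $\mathcal L$ is convex, and (b) holds for every $\varepsilon>0$.

The proof has two parts. The first shows that the output of the recursion can be implemented at every long horizon.

**Theorem 2.** Let $(u,w)\in\mathcal C(\tau,p)$ and $\zeta>0$. There is $\lambda>0$ such that, whenever $\max_r\omega_r\le\lambda$ and $|\sum_r\omega_r-\tau|\le\lambda$, some profile $\sigma$ of $\Gamma(p,\omega)$ satisfies

$$|U(\sigma)-u|\le\zeta,\qquad B^j(\sigma;k)\le w^j(k)+\zeta\quad\text{for all }j,k.$$

The second shows that separating signaling from control loses nothing in the limit.

**Theorem 3.** Let $\sum_r\omega_r=1$ and $\lambda=\max_r\omega_r$. For every profile $\sigma$ of $\Gamma(p,\omega)$ there is $(u,w)\in\mathcal C(1,p)$ with

$$|u-U(\sigma)|\le C\lambda^{1/8},\qquad w^j(k)\le B^j(\sigma;k)+C\lambda^{1/8}\quad\text{for all }j,k.$$

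The constant $C$ depends only on $m$ and the numbers of players and cells.

Theorem 2 is proved in Appendix B, and Theorem 3 in Appendices C and D.

*Proof of Theorem 1.* (a) The game $H(\omega)$ is finite, so completely mixed profiles approximate all payoffs and best-response values. Such a profile consists of an opening and a profile $\sigma_y$ of $\Gamma(p(y),\omega)$ after each $y$. To define $\sigma_y$, let each player redraw her opening types conditionally on $y$ and her cell, with arbitrary play for cells of probability zero. By Lemma 1, the payoffs and best-response values are the expressions in (4), evaluated at $U(\sigma_y)$ and $B^j(\sigma_y;\cdot)$. Conversely, any opening and any continuations form a profile of $H(\omega)$.

Theorem 3 now places every point of $\mathcal H_\omega$ within $C\lambda^{1/8}$ of $\mathcal L^{(m)}$. Theorem 2 shows that the distance from any point of $\mathcal L^{(m)}$ to $\mathcal H_\omega$ tends to zero with $\lambda$. These sets are determined by their parts in the unit cube, so compactness gives $d(\mathcal H_\omega,\mathcal L^{(m)})\to0$. By Lemma 2,

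$$\limsup_{\theta_1\to0}d(\mathcal L_\theta,\mathcal L^{(m)})\le C_0/m.$$

Since $m$ can be arbitrarily large, $(\mathcal L_\theta)$ is Cauchy, and (a) follows.

(b) The sets $\mathcal E^J(\varepsilon)$ are compact and decrease to $\mathcal E^J(0)$ as $\varepsilon\downarrow0$. The latter is nonempty because finite-horizon games have Nash equilibria. By (a), every accumulation point of $\mathcal E^J_\theta(\varepsilon)$ lies in $\mathcal E^J(\varepsilon)$. Also by (a), every point of $\mathcal E^J(\varepsilon')$ with $\varepsilon'<\varepsilon$ is a limit of points of $\mathcal E^J_\theta(\varepsilon)$. Convergence therefore holds whenever

$$\mathcal E^J(\varepsilon)=\mathrm{cl}\bigcup_{\varepsilon'<\varepsilon}\mathcal E^J(\varepsilon').\tag{5}$$

If (5) fails, the monotone function $\varepsilon\mapsto\mathrm{dist}(v,\mathcal E^J(\varepsilon))$ jumps at ε for some rational vector $v$. This happens for only countably many ε.

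(c) The proof of (a) applies without the opening. Let two players each send a fair bit in a signaling step, with any other action read as 0. Let the sum of the bits modulo 2 select one of two continuations. No single player can bias this lottery [2]. Hence $\mathcal C(1,p)$ contains the midpoint of any two of its points, and $\mathcal L$ is convex. Mixing with a point of $\mathcal E^J(0)$ gives (5) for every $\varepsilon>0$. ∎

**Remark 1.** The convergence statements also hold for a correlated initial law $\pi$. Include $x^i_1$ in player $i$'s type, replace $\pi$ by the product of its marginals, and multiply all rewards by $\pi(x_1)/\prod_i\pi^i(x^i_1)$. This preserves $U_\theta$, $B_\theta$ and Assumption 1. The rewards can then be rescaled.

**Remark 2.** Assumption 1 cannot simply be deleted. Ziliotto [15] gives a finite zero-sum game in which the players observe only the actions and the discounted values do not converge. Make its state the type of a second follower who has a single action. Then $V_\theta(\varepsilon)$ is within ε of the zero-sum value, so it diverges for all small ε.

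## V. Special case: one follower

Let $M=1$. If $R^0+R^1=1$, the value of the game is $1-\inf\{b^1:(u,b)\in\mathcal L_\theta\}$. It converges by Theorem 1(a). This extends the convergence theorem of [5] to jointly controlled chains that satisfy Assumption 1.

Now allow arbitrary real rewards, to which Theorem 1 applies after rescaling. Let $V^+_\theta$ and $V^-_\theta$ be the leader's values when the follower plays an exact best response and breaks ties for her or against her, respectively.

**Theorem 4.** Let $M=1$ and let Assumption 1 hold. Fix all data except $R^1$. For Lebesgue almost every $R^1$, both $V^+_\theta$ and $V^-_\theta$ converge to $V^*$.

*Proof.* We give the follower a share of the leader's reward, a device from [23], [24]. Let $v(z)$ be the value $V^*$ when the follower's reward is $R^1+zR^0$.

Fix a commitment and $\kappa>0$. Let $\sigma^1$ be an ε-best response at parameter $z-\kappa$, and let $\tilde\sigma^1$ be an exact best response at $z$. Adding their optimality inequalities gives $U^0_\theta(\tilde\sigma^1)\ge U^0_\theta(\sigma^1)-\varepsilon/\kappa$. Optimize over the commitment, let $\theta_1\to0$, and then let $\varepsilon\downarrow0$. Theorem 1 yields

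$$v(z-\kappa)\le\liminf V^-_\theta(z)\le\limsup V^+_\theta(z)\le v(z).$$

Thus $v$ is nondecreasing, and the conclusion holds wherever $v$ is left-continuous.

Changing $R^1$ by at most $\kappa$ changes every gain from deviation by at most $2\kappa$. Hence $V^*$ is upper semicontinuous in $R^1$. The set where $V^*(R^1)>\lim_nV^*(R^1-R^0/n)$ is therefore Borel. It meets each line parallel to $R^0$ in a countable set, so it is null by Fubini's theorem. The case $R^0=0$ is trivial. ∎

## VI. Security example

We take the security game of [1]. Only the follower has a type, and each entry lists the leader's reward first.

| | $x=0$, A1 | $x=0$, A2 | $x=1$, A1 | $x=1$, A2 |
|---|---|---|---|---|
| D1 | (2,1) | (4,0) | (3,2) | (2,0) |
| D2 | (1,0) | (3,2) | (0,1) | (1,1) |

By Theorem 1 it suffices to consider horizons $T\to\infty$.

*Two cells.* Let the type be constant, with $P(x=1)=q\in(0,1)$. Then

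$$V^*=\max\{11/3-q,\ 7/2-q/2\}.$$

Let $v$ be the limiting payoff of type 0. It is at least his maxmin payoff $2/3$, and at least his payoff from imitating type 1. The table gives $R^0(0,a)\le4-R^1(0,a)/2$ and $R^0(1,a)\le\min\{3,2+R^1(0,a)\}$. The leader thus gets at most $(1-q)(4-v/2)+q\min\{3,2+v\}$. This is largest at $v=2/3$ or $v=1$.

For either value, the leader offers a choice of two periodic paths. One uses D1 throughout and A1 with frequency $v$. The other uses A2 throughout and D2 with frequency $v/2$. They pay the two types $(v,2v)$ and $(v,v/2)$. The bound is attained when type 1 takes the first path and type 0 the second.

To deter departures, observe that if A1 has probability $b$, then D1 pays the types $(b,2b)$ and D2 pays them $(2-2b,1)$. One of these vectors is at most $(2/3,4/3)$. By Blackwell's criterion for convex sets [21], the leader can hold the two types to this vector in the long run.

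*One cell.* Let the type be an irreducible aperiodic uncontrolled chain, with stationary probability $q\ge2/3$ of $x=1$. Then $V^*=4-q$, the leader's largest feasible payoff, however slowly the type moves.

The leader plays D1 while the number of plays of A1 up to time $t$ is at most $qt+T^{2/3}$. Afterwards she plays D1 independently with probability $2/3$, which holds the follower to a long-run average of $2/3+q\le2q$. So no response earns more than $2q+o(1)$. Playing A1 exactly when $x=1$ respects the quota with probability tending to one. It earns the follower $2q+o(1)$ and the leader $4-q+o(1)$.

## VII. Conclusion

We have shown that stochastic Stackelberg games with conditionally independent private Markov types and fixed transition supports have a patient limit, in the approximate sense of Theorem 1. After an opening phase, signaling concerns only the permanent part of each type, and control can be made to reveal nothing about that part.

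We do not bound the speed of convergence or the depth of recursion needed for a given accuracy. With several followers, we make no claim about the convergence of exact or sequential equilibria.

## Appendix A: Proof of Lemma 2

Let block $r$ consist of periods $rm+1,\dots,(r+1)m$. Take the least $N$ for which the θ-mass after block $N$ is at most $\theta_1$. The mass outside blocks $1,\dots,N$ is at most $(m+1)\theta_1$. Let $\omega_r$ be the normalized block masses. They are positive and at most $2m\theta_1$.

Since θ is nonincreasing, averaging it within blocks changes it by at most $m\theta_1$ in $\ell_1$. Its distance from the period weights $\omega_r/m$ is therefore at most $(3m+2)\theta_1\le5m\theta_1$.

For each player we couple the original type $x^i_t$ with the reset type $z^i_t$. They agree during the opening, and $z^i$ is reset at the start of each block. Within a block both move by $Q^i(\cdot\mid\cdot,a_t)$, independently while they differ and together once they meet.

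Given the joint past and the action, each coordinate moves according to the rules of its own game. A player in either game can therefore simulate the other coordinate privately as play proceeds.

Transfer a profile from one game to the other by letting each player apply her strategy to her simulated type. Transfer a deviation back in the same way. In both comparisons the joint law of the coupled types and the actions is the same in the two games. Payoffs thus differ by at most $5m\theta_1$ plus the expected weighted fraction of periods with $x_t\ne z_t$.

Let $q_0$ be the least positive transition probability. Choose $n_0$ so that every state has a path of length $n_0$ to a recurrent state, and any two recurrent states in one cell have paths of length $n_0$ to a common state. However the actions are chosen, a given path is followed with probability at least $q_0^{n_0}$. A given pair of paths is followed until it meets with probability at least $q_0^{2n_0}$. Expected absorption and meeting times are therefore bounded by a constant.

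Consequently some type is transient at time $m+1$ with probability $O(1/m)$. Otherwise $x^i$ and $z^i$ start every block in the same cell, and they differ for $O(1)$ expected periods of that block. This proves the bound.

For recurrent initial types, start the blocks at time 1. A player who simulates $x^i$ draws $x^i_1$ conditionally on her cell. ∎

## Appendix B: Proof of Theorem 2

We use induction on $n$. For $\tau=0$ we have $u=0$ and $w\ge0$, and the claim is immediate. Each construction below uses finitely many continuation points. By induction, these can be implemented to any accuracy when $\lambda$ is small.

*Signaling step.* In the first period of the first block, the players use the prescriptions $\gamma^i$. They play fixed actions for the rest of that block. If the first action profile was $a$, they then implement $(u(a),w(a))$. The first block has vanishing weight. Whatever player $j$ does, $a^{-j}$ has law $\hat\gamma^{-j}$, and his belief about the others becomes $p(a)^{-j}$. The claim follows from (1).

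*Control step.* First note that $\mathcal N^i\cap\mathcal N^j=\{\nu_\alpha\}$ for $i\ne j$. Indeed, under a law in both sets, every player follows α at every history of positive probability.

Fix $\zeta'>0$. Choose $\rho>0$ so that each $c^j(\cdot)(k)$ varies by at most $\zeta'$ over distance $3\rho$. By compactness there is $\rho'\in(0,\rho)$ such that any point within $\rho'$ of both $\mathcal N^i$ and $\mathcal N^j$, with $i\ne j$, is within ρ of $\nu_\alpha$. Fix a finite ρ-net of each $\mathcal N^j$.

The players use $\bar s$ afresh in each of an initial run of blocks, of total weight within $\lambda$ of μ. Let $\hat\nu$ be the weighted empirical law of the outcomes. They continue as follows, with accuracy $\zeta'$.

- If $|\hat\nu-\nu_\alpha|\le\rho$, they implement $(u',w')$.
- Otherwise, if $\hat\nu$ is within $\rho'$ of some $\mathcal N^j$, this $j$ is unique. Let $\nu^*$ be the point of its net nearest to $\hat\nu$. They implement a point whose $w^j$-coordinate is $w^j-\mu c^j(\nu^*)$, which exists by (3).
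- In all other cases they play arbitrarily.

Suppose that player $j$, in cell $k$, uses any strategy. The others' plans do not depend on their cells, so his belief about those cells remains $p^{-j}$. Given his information before a block, its outcome has some law in $\mathcal N^j$. Let $\bar\nu\in\mathcal N^j$ be the weighted average of these laws. By concavity, his expected reward during the run is at most $\mu\,\mathbb E\,c^j(\bar\nu)(k)+o(1)$.

Orthogonality of martingale differences gives $\mathbb E|\hat\nu-\bar\nu|^2=O(\lambda/\mu)$, uniformly over his strategies. On the event $|\hat\nu-\bar\nu|\le\rho'$, either the first case occurs and $|\bar\nu-\nu_\alpha|\le2\rho$, or the second occurs for this $j$ and $|\bar\nu-\nu^*|\le3\rho$. By (2) and the choice of continuation, his total payoff is at most $w^j(k)+2\zeta'+o(1)$.

If nobody deviates, the first case has probability tending to one. The payoff is then within $\zeta'+o(1)$ of $\mu\bar g+u'$. Take $\zeta'=\zeta/3$. ∎

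## Appendix C: Lemmas for the converse

Fix $p$, ω and σ as in Theorem 3. By continuity we may assume that σ is completely mixed. Constants denoted by $C$ depend only on $m$ and the numbers of players and cells.

Let $h$ be a public history of $r-1$ blocks, and let $p_h$ be the belief on cells after $h$. Define the block strategy $s^i_h(k)$ as follows: draw a private past from its conditional law given $(k,h)$, and then follow $\sigma^i$. Let $\gamma^{i,k}_h$ be its plan. By Lemma 1, these strategies describe block $r$ conditionally on $h$ and the cells, even if another player deviates.

Let $P^{i,k}(h,y_{<t})$ be the product of the probabilities that the plans $\gamma^{i,k}$ give to player $i$'s actions along $(h,y_{<t})$. Define a forecast and its error by

$$\alpha^i_h(\cdot\mid y_{<t})=\frac{\sum_kP^{i,k}(h,y_{<t})\,\gamma^{i,k}_h(\cdot\mid y_{<t})}{\sum_kP^{i,k}(h,y_{<t})},$$

$$e^{i,k}_h(y)=\sum_{t=1}^m\mathrm{TV}\big(\gamma^{i,k}_h(\cdot\mid y_{<t}),\,\alpha^i_h(\cdot\mid y_{<t})\big).$$

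In a sequence of blocks, $y_r$ denotes the outcome of block $r$, and $h_r=(y_1,\dots,y_r)$.

**Lemma 3.** Suppose that, conditionally on the whole past, each action of player $i$ is drawn from $\gamma^{i,k}$. Then, however the other actions are generated,

$$\mathbb E\sum_r\omega_r\,e^{i,k}_{h_{r-1}}(y_r)\le C\sqrt\lambda.$$

*Proof.* The product of the forecast probabilities of her actions telescopes to $|K^i|^{-1}\sum_{k'}P^{i,k'}(h_N)$. This is at least $|K^i|^{-1}P^{i,k}(h_N)$. Taking logarithms and expectations, the expected sum over all periods of $\mathrm{KL}(\gamma^{i,k}\|\alpha^i)$ is at most $\log|K^i|$. Apply the Pinsker and Cauchy–Schwarz inequalities, with $\sum_r\omega_r^2\le\lambda$. ∎

**Lemma 4.** There are block strategies $\bar s^i_h(k)$, all with plan $\alpha^i_h$, that have the following property. Fix the cells, a set $S$ of players, and block strategies for the remaining players. The blocks in which $S$ uses $s_h$ and $\bar s_h$ can be coupled so that all types and actions agree, except with probability at most

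$$\mathbb E\sum_{i\in S}e^{i,k^i}_h(y).$$

The expectation may be taken in either block.

*Proof.* Write γ and α for player $i$'s two action laws at the current $y_{<t}$. She lets $s^i_h(k)$ propose an action $a$ and accepts it with probability $\min\{1,\alpha(a)/\gamma(a)\}$. If she rejects it, she draws from the normalized measure $(\alpha-\gamma)^+$. She then follows the plan $\alpha^i_h$ for the rest of the block.

Along accepted proposals, the acceptance probabilities depend only on the public actions. So conditionally on $y_{<t}$ and on no earlier rejection, her private history has its original law and her proposal has law γ. Her action then has law α, and she rejects with probability $\mathrm{TV}(\gamma,\alpha)$. After a rejection her action also has law α. Her plan is therefore $\alpha^i_h$.

Run the two blocks together until the first rejection. Its probability at time $t$ is at most the expectation of the summed total variation distances at $y_{<t}$, restricted to the event of no earlier rejection. On that event $y_{<t}$ is the same in both blocks. Sum over $t$. ∎

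Fix a player $j$ and a cell $k$. Let $W(h)$ be his best weighted continuation payoff against $\sigma^{-j}$ after $h$. Thus $W(\emptyset)=B^j(\sigma;k)$, $W(h_N)=0$, and

$$W(h)=\max_s\mathbb E_s[\omega_rg^j+W(h,y)].\tag{6}$$

Under $\mathbb E_s$, player $j$ uses the block strategy $s$, and the others have cells drawn from $p_h^{-j}$ and use $s_h^{-j}$. The next lemma allows him to choose separately for the two terms of (6).

**Lemma 5.** For every $\Lambda\ge1$ there is a function $\varphi=\varphi^{j,k}_h:A^m\to[0,1]$ such that, for every block strategy $s$ and every plan β of player $j$,

$$\omega_r\,\mathbb E_s[g^j-\Lambda\varphi(y)]+\mathbb E_\beta[W(h,y)+\omega_r\Lambda\varphi(y)]\le W(h)+\omega_r/\Lambda.\tag{7}$$

*Proof.* Consider the problem of maximizing $\mathbb E\,W(h,y)$ alone. Let $G(y_{<t})$ be its value at $y_{<t}$, and let $G(y_{<t};a^j)$ be its value if he next plays $a^j$. These values depend only on the public history, by Lemma 1. Write $G_0$ for the initial value, and define the loss

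$$\ell(y)=\sum_{t=1}^m\big[G(y_{<t})-G(y_{<t};a^j_t)\big].$$

Each term is nonnegative, and he knows it before he acts. By telescoping, every strategy satisfies

$$\mathbb E[W(h,y)+\ell(y)]=G_0.\tag{8}$$

Put $\varphi=\min\{1,\ell/(\omega_r\Lambda)\}$. By (8), the second term of (7) is at most $G_0$. It remains to prove

$$\omega_r\,\mathbb E_s[g^j-\Lambda\varphi]\le W(h)-G_0+\omega_r/\Lambda.\tag{9}$$

Rewards are nonnegative, so $W(h)\ge G_0$. If $\mathbb E_s\varphi\ge1/\Lambda$, the left side of (9) is nonpositive and we are done.

Otherwise, let $s^*$ follow $s$ until the proposed action would bring the accumulated loss to $\omega_r\Lambda$ or more. In that period and afterwards, $s^*$ takes actions of zero loss. Couple the two plays until this switch. The switch has probability $P_s(\varphi=1)<1/\Lambda$. The loss of $s^*$ is at most $\omega_r\Lambda\varphi$, evaluated on the play of $s$. Hence (6) and (8) give

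$$W(h)\ge\omega_r(\mathbb E_sg^j-1/\Lambda)+G_0-\omega_r\Lambda\,\mathbb E_s\varphi,$$

which is (9). ∎

## Appendix D: Proof of Theorem 3

Set $\eta=\lambda^{1/4}$ and $\Lambda=\lambda^{-1/8}$.

### Step 1: Attributing discrepancies to players

Let $f_h(y)$ be the vector of all the numbers $\varphi^{i,k}_h(y)$ and $e^{i,k}_h(y)$, for $i\in I$ and $k\in K^i$. Reveal the coordinates of $y$ by period, and within a period by player. Consider the resulting martingale of conditional means of $f_h$ under the plans $\alpha_h$. Let $f^i_h$ be the sum of its increments at player $i$'s coordinates. Then

$$f_h-\nu_{\alpha_h}[f_h]=\sum_if^i_h,\qquad |f^i_h|\le C.$$

Each increment of $f^i_h$ has mean zero when $a^i_t$ is drawn from $\alpha^i_h$, for any values of the preceding coordinates. Simultaneous actions are conditionally independent. So, for any plans of the other players,

$$\mathbb Ef^i_h=0\ \text{ if }i\text{ uses }\alpha^i_h,\qquad |\mathbb Ef^i_h|\le C\,\mathbb E\,e^{i,k}_h\ \text{ if }i\text{ uses }\gamma^{i,k}_h.\tag{10}$$

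### Step 2: A scheme made of control and signaling steps

The scheme has $N$ rounds. It keeps a recorded history $h$, the common belief on cells, and a vector account $Z^i$ for each player, with $Z^i_0=0$. Round $r$, with $h=h_{r-1}$, runs as follows.

1. *Control.* The nonrevealing profile $\bar s_h$ is used for duration $\omega_r$. A deviator may substitute any block strategy. Each player receives $\omega_r$ times her expected block reward given the cells. The law $\nu_r$ of the outcome is announced.
2. *Signaling.* There are $m$ signaling steps, which produce a recorded outcome $y_r$. If $|Z^i_{r-1}|\le\eta$, player $i$ is prescribed the plan $\gamma^{i,k^i}_h$, applied to the record, and her actions are recorded. Otherwise she is *muted*. Her prescription is then uniform and her actions are ignored. In their place, the record uses a pure plan $\beta^i$ that minimizes
$$Z^i_{r-1}\cdot\mathbb E^{\beta^i,\alpha_h^{-i}}f^i_h.\tag{11}$$
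3. *Update.* Append $y_r$ to $h$, and set
$$Z^i_r=Z^i_{r-1}+\omega_r\big(f^i_h(y_r)-\nu_r[f^i_h]\big).$$

Beliefs are updated by Bayes' rule from the prescriptions. Summing the accounts gives

$$\sum_iZ^i_N=\sum_r\omega_r\big(f_{h_{r-1}}(y_r)-\nu_r[f_{h_{r-1}}]\big).\tag{12}$$

At each state of the scheme, let $u$ be the expected remaining reward under compliance. Let $w^j(k)$ be the supremum of what cell $k$ of player $j$ can obtain when the others comply. The announced law reveals nothing about the others' cells. Dynamic programming therefore gives (1) at a signaling step. At a control step it gives $u=\omega_r\bar g+u'$ and

$$w^j(k)=\sup_{\nu\in\mathcal N^j}\big\{\omega_rc^j(\nu)(k)+w^j_{\mathrm{next}}(\nu)(k)\big\}.$$

This implies (2) and (3). By backward induction, the initial pair $(u,w)$ belongs to $\mathcal C(1,p)$. It remains to estimate this pair.

### Step 3: Compliant players are rarely muted

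Consider a modified process in which compliant players are never muted. We use it both with no deviator and with one deviator $j$. It suffices to consider deviations that choose block strategies and messages deterministically from the past, so the process has finitely many outcomes.

For a compliant player $i$, (10) gives $\nu_r[f^i_h]=0$. Conditionally on the cells and the past, the mean of her account increment has norm at most $C\omega_r\,\mathbb E\,e^{i,k^i}_h(y_r)$. By Lemma 3 these bounds have expected sum at most $C\sqrt\lambda$. The martingale part of her account has increments at most $C\omega_r$. Doob's inequality yields

$$\mathbb E\max_r|Z^i_r|\le C\sqrt\lambda.\tag{13}$$

The scheme and the modified process agree until a compliant player's account exceeds η. This has probability at most $C\lambda^{1/4}$. We let the deviator comply after that time in the modified process. Total rewards lie in $[0,1]$, so we may work with the modified process at a cost of $C\lambda^{1/4}$.

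With no deviator, the cells and the record have the same law as the cells and the public history under σ. By Lemmas 4 and 3, replacing $s_h$ by $\bar s_h$ changes total rewards by at most $C\sqrt\lambda$. Thus $|u-U(\sigma)|\le C\lambda^{1/4}$.

### Step 4: The deviator's account stays small

Let $j$ deviate in cell $k$, and write $e_r=\sum_{i\ne j}e^{i,k^i}_{h_{r-1}}$. Let Π be the projection on the ball of radius η, and put $D_r=|Z^j_r-\Pi Z^j_r|^2$. Then

$$D_r\le D_{r-1}+2(Z^j_{r-1}-\Pi Z^j_{r-1})\cdot(Z^j_r-Z^j_{r-1})+C\omega_r^2.$$

The middle term vanishes unless $j$ is muted. If he is muted, its first vector is a positive multiple of $Z^j_{r-1}$ and has norm at most $C$. Given the cells, the past and $\nu_r$, the mean of its second vector is

$$\omega_r\big(\mathbb E^{\beta^j,\gamma_h^{-j}}f^j_h-\nu_r[f^j_h]\big).$$

By Lemma 4, replacing $\gamma_h^{-j}$ by $\alpha_h^{-j}$ changes this mean by at most $C\omega_r\,\mathbb E\,e_r(y_r)$. After that replacement, its inner product with $Z^j_{r-1}$ is nonpositive by (11). Indeed, $\nu_r$ is generated by $\alpha_h^{-j}$ and a mixture of pure plans of $j$.

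Summing over $r$ and using Lemma 3 gives $\mathbb ED_N\le C\sqrt\lambda$. Hence $\mathbb E|Z^j_N|\le\eta+C\lambda^{1/4}$. With (13),

$$\mathbb E\Big|\sum_iZ^i_N\Big|\le C\lambda^{1/4}.\tag{14}$$

### Step 5: The deviator's payoff

Let $\bar g_r$ be his expected block reward in round $r$ given the cells, and put $\varphi_r=\varphi^{j,k}_{h_{r-1}}$. The others are never muted. So his belief about their cells is $p^{-j}_{h_{r-1}}$ when he chooses his block strategy $s$, and also when signaling begins.

His recorded actions follow some plan β, whether or not he is muted. Apply Lemma 5 to $s$ and β. In its first term, use Lemma 4 to replace $s_h^{-j}$ by $\bar s_h^{-j}$, taking the error under $\nu_r$. Since $g^j-\Lambda\varphi_r$ ranges over an interval of length at most $2\Lambda$, we obtain

$$\mathbb E\Big[\omega_r\big(\bar g_r-\Lambda\nu_r[\varphi_r]-2\Lambda\nu_r[e_r]+\Lambda\varphi_r(y_r)\big)+W(h_r)\Big]\le\mathbb E\,W(h_{r-1})+\frac{\omega_r}\Lambda.$$

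Summing over $r$,

$$\mathbb E\sum_r\omega_r\bar g_r\le W(\emptyset)+\frac1\Lambda+\Lambda\,\mathbb E\sum_r\omega_r\big(\nu_r[\varphi_r]-\varphi_r(y_r)\big)+2\Lambda\,\mathbb E\sum_r\omega_r\nu_r[e_r].$$

The first sum on the right is minus one coordinate of (12). Its mean is at most $C\lambda^{1/4}$ by (14). The second sum differs from $\sum_r\omega_re_r(y_r)$ by a sum of $M$ coordinates of (12). Its mean is at most $C\lambda^{1/4}$ by (14) and Lemma 3.

Adding the cost from Step 3 and taking the supremum over deviations,

$$w^j(k)\le B^j(\sigma;k)+\Lambda^{-1}+C\Lambda\lambda^{1/4}\le B^j(\sigma;k)+C\lambda^{1/8}.\qquad∎$$
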